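# Local Minima of Total Variation Minimization for Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized total variation minimization (GTVMin) trains personalized models by coupling them along the edges of a similarity graph. For non-convex losses, its clustering guarantee concerns global minimizers, whereas distributed gradient methods only find stationary points. The coupling itself can create bad local minima. We show that a constant-factor overparametrization removes this obstacle for factorized models, on every graph. Let the cluster model have rank $s$ and the losses have condition number $\kappa$. At width $O(\kappa^2 s)$, every second-order stationary point obeys the known cluster bound up to a factor $1+\delta$, for any fixed $\delta>0$. We also bound its full estimation error. More generally, such a point competes with every configuration of rank-$s$ models, up to the same factor and a boundary term. The order of the width is optimal, and it does not depend on the size or spectrum of the graph. With one noiseless Gaussian measurement per node and sufficient coupling, width $O(s)$ eliminates all spurious local minima on any large enough connected graph.

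**Index Terms.** federated learning, total variation, non-convex optimization, low-rank factorization, complex networks

## I. Introduction

Clustered federated learning (CFL) aims to pool local datasets that can share a model, without being told which ones they are. GTVMin does this by adding to the local losses a penalty on the parameter differences across a similarity graph [1]–[3]. For the squared penalty, Jung [1] bounds the spread of the learnt parameters within a cluster in terms of its boundary and algebraic connectivity. Finer analyses are available for local linear regression [4], [5].

The bound in [1] allows arbitrary non-negative losses. Its proof replaces all models in a cluster by a common one and uses global optimality. A local minimum need not survive this comparison. As an example, join two nodes by a unit edge, give both the loss $(w^2-1)^2$, and use a penalty strength $0<\alpha<2/3$. Then $w^{(1)}=-w^{(2)}=\sqrt{1-\alpha}$ is a strict local minimum, although the bound in [1] equals zero.

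We study this gap for factorized models, whose loss depends on a parameter matrix $W\in\mathbb R^{d\times r}$ through $WW^T$. We call $r$ the *width*. Three lines of work are closest to ours.

*Single node.* Well-conditioned low-rank problems have no spurious local minima [6]. Zhang [7] extends this to any condition number $\kappa$, provided that $r\ge s$ and $r>(\kappa-1)^2s/4$, where $s$ is the rank of the solution.

*Synchronization.* Suppose that every node has the constraint $WW^T=I_s$ in place of a loss. Mei et al. [8] give an additive guarantee for local optima. McRae and Boumal [9] show that width $s+2$ excludes spurious local minima on every connected graph when there is no noise. In these problems the product $WW^T$ is known in advance, while in CFL it is the object to be learnt.

*Decentralized optimization.* Decentralized gradient descent with a fixed step size is gradient descent on a GTVMin objective [10]. Its limit points are close to those of the pooled problem if the coupling is strong compared with the inverse spectral gap [11]. Global guarantees are known for factorizing a matrix whose columns are split among the nodes [12], and for matrix sensing from a small initialization on well-connected networks [13].

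**Contribution.** We prove that the comparison used in [1] holds, up to a factor $1+\delta$, at every second-order stationary point of width $O(\kappa^2s)$. This is the order of width that a single node already needs. The result permits different losses at different nodes, places no condition on the singular values of the cluster model, and applies to one cluster regardless of the losses outside it. The nodes need not be able to identify the model on their own. We also bound the full estimation error, whereas [1] controls only the deviation from the cluster average.

As in [8], [9], we average the second-order optimality condition over a random direction. The new ingredient is the construction of this direction. It treats each scale of singular values separately, so that it varies slowly across edges even where the local models are nearly singular.

**Outline.** Section II sets up the problem and Section III states the results. Section IV proves the main theorem from a lemma on random directions, which is established in Section V. Section VI contains the remaining proofs.

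## II. Problem Formulation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the spectral norm. For a family $D=(D^{(i)})_i$ of matrices, $\|D\|^2=\sum_i\|D^{(i)}\|^2$, and likewise for inner products.

### A. Clustered Federated Learning

Each node $i\in\mathcal V=\{1,\dots,n\}$ has parameters $W^{(i)}\in\mathbb R^{d\times r}$ and a local loss
$$L_i(W)=\ell_i(WW^T).$$
The function $\ell_i$ is twice continuously differentiable on the symmetric matrices and non-negative on the positive semidefinite ones. Thus $L_i$ is defined for any number of columns. We use the clustering assumption of [1] with a low-rank cluster model.

**Assumption 1.** For the cluster $\mathcal C\subseteq\mathcal V$, there is a matrix $\overline W$ of rank at most $s$, with $s\geq1$, such that $\sum_{i\in\mathcal C}L_i(\overline W)\le\varepsilon^{(\mathcal C)}$.

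### B. Similarity Graph

The similarity graph has nodes $\mathcal V$, undirected edges $\mathcal E$ and weights $A_{i,i'}>0$. The variation of a family $D$ within $\mathcal C$ is
$$\mathrm{TV}_{\mathcal C}(D)=\sum_{\{i,i'\}\in\mathcal E,\ i,i'\in\mathcal C}A_{i,i'}\|D^{(i)}-D^{(i')}\|^2 .$$
The boundary $\partial\mathcal C$ consists of the edges $\{i,i'\}$ with $i\in\mathcal C$ and $i'\notin\mathcal C$. Its total weight is $|\partial\mathcal C|$. Let $\lambda_2(\mathcal C)$ be the second smallest Laplacian eigenvalue of the induced subgraph. If $\widetilde D^{(i)}$ is the deviation of $D^{(i)}$ from its average over $\mathcal C$, then
$$\lambda_2(\mathcal C)\sum_{i\in\mathcal C}\|\widetilde D^{(i)}\|^2\le \mathrm{TV}_{\mathcal C}(D).\tag{1}$$

We measure curvature jointly over the cluster. The following is a restricted convexity condition with a tolerance term, in the spirit of [14]. Here the tolerance is the total variation.

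**Assumption 2.** There are $0<\mu\le\beta$ and $\gamma\ge0$ such that, for all families $X,D$ of symmetric matrices of rank at most $2r$ indexed by $\mathcal C$,
$$\mu\|D\|^2-\gamma\,\mathrm{TV}_{\mathcal C}(D)\le\sum_{i\in\mathcal C}\nabla^2\ell_i(X^{(i)})[D^{(i)},D^{(i)}]\le\beta\|D\|^2+\gamma\,\mathrm{TV}_{\mathcal C}(D).\tag{2}$$
We set $\kappa=\beta/\mu$.

If every $\ell_i$ is $\mu$-strongly convex and $\beta$-smooth, then (2) holds with $\gamma=0$ on any graph. A positive $\gamma$ lets nodes with little data borrow curvature from nearby nodes.

**Example.** Consider a model $UV^T$ with non-negative local losses $h_i(UV^T)$ that satisfy the rectangular version of (2). Add the usual balancing term $\frac\mu8\|U^TU-V^TV\|^2$ [6], and stack $U$ and $V$ into $W$. In terms of the blocks of $X=WW^T$, the loss is
$$\ell_i(X)=h_i(X_{12})+\tfrac\mu8\big(\|X_{11}\|^2+\|X_{22}\|^2-2\|X_{12}\|^2\big).$$
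Differentiating twice shows that Assumption 2 holds with parameters $(\mu/4,\beta/2,\gamma)$.

### C. Generalized Total Variation Minimization

For $\alpha>0$, let
$$f_{\mathcal C}(W)=\sum_{i\in\mathcal C}L_i(W^{(i)})+\alpha\,\mathrm{TV}_{\mathcal C}(W).$$
GTVMin minimizes $f=f_{\mathcal V}$. We call $\widehat W$ *$\nu$-stationary* if
$$\|\nabla_{W^{(i)}}f(\widehat W)\|\le\nu\ \text{ for all } i,\qquad\nabla^2f(\widehat W)\succeq-\nu I.$$
For $\nu=0$, we call it *second-order stationary*. Every local minimum has this property. Under standard smoothness conditions, perturbed gradient descent finds a $\nu$-stationary point in a number of steps polynomial in $1/\nu$ [15]. Each gradient step requires only an exchange of parameters between neighbours.

## III. Main Result

Our main result compares a stationary point with an arbitrary family $Z$ of low-rank models on the cluster.

**Theorem 1.** *For each $\delta\in(0,1]$ there is a constant $K$, depending only on $\delta$, with the following property. Let $\mathcal C$ satisfy Assumption 2. Let $Z^{(i)}\in\mathbb R^{d\times q}$, for $i\in\mathcal C$ and any $q$, have rank at most $s$ and norm at most $R>0$. Suppose that*
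$$r\ge K\kappa^2s,\qquad\alpha\ge K\kappa\gamma R^2 .\tag{3}$$
*Let $\widehat W$ be $\nu$-stationary, and assume one of the following:*

*(i) $\|\widehat W^{(i)}\|\le R$ for all $i\in\mathcal C$;*

*(ii) each $\ell_i$ with $i\in\mathcal C$ is convex and non-negative on all symmetric matrices.*

*Then, with $\Delta^{(i)}=\widehat W^{(i)}\widehat W^{(i)T}-Z^{(i)}Z^{(i)T}$,*
$$\begin{aligned}f_{\mathcal C}(\widehat W)+\frac\mu4\sum_{i\in\mathcal C}\min\{\|\Delta^{(i)}\|,R^2\}^2\le{}&(1+\delta)\Big[f_{\mathcal C}(Z)+\alpha\sum_{\{i,i'\}\in\partial\mathcal C}A_{i,i'}\big(\|Z^{(i)}\|^2+\|\widehat W^{(i')}\|^2\big)\Big]\\&+\nu\sum_{i\in\mathcal C}\big(\|\widehat W^{(i)}\|+\|Z^{(i)}\|^2\big).\end{aligned}\tag{4}$$

*Proof.* See Section IV. ∎

If $\gamma=0$, we may let $R\to\infty$. Then (i) is automatic, the truncation in (4) disappears, and every $\alpha>0$ is allowed. The width condition is the only one that remains.

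Taking $Z^{(i)}=\overline W$ and using (1) gives the clustering guarantee.

**Corollary 1.** *Let Assumption 1 and the conditions of Theorem 1 hold with $Z^{(i)}=\overline W$ and $\nu=0$. Let $R_{\rm out}$ bound $\|\widehat W^{(i')}\|$ outside $\mathcal C$, and put*
$$B=\varepsilon^{(\mathcal C)}+\alpha|\partial\mathcal C|\big(\|\overline W\|^2+R_{\rm out}^2\big).$$
*Let $\widetilde W^{(i)}$ be the deviation of $\widehat W^{(i)}$ from its cluster average. Then*
$$\alpha\lambda_2(\mathcal C)\sum_{i\in\mathcal C}\|\widetilde W^{(i)}\|^2+\frac\mu4\sum_{i\in\mathcal C}\min\big\{\|\widehat W^{(i)}\widehat W^{(i)T}-\overline W\,\overline W^T\|,R^2\big\}^2\le(1+\delta)B.\tag{5}$$

The first term yields the bound of [1, Thm. 1], up to the factor $1+\delta$, at every local minimum. The second term controls the error of the learnt models themselves. It does not involve $\lambda_2(\mathcal C)$.

Taking $\mathcal C=\mathcal V$ gives a statement about the whole optimization landscape.

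**Corollary 2.** *Let $\mathcal V$ satisfy Assumption 2 with $\gamma=0$, and let $r\ge K\kappa^2s$. For every graph and every $\alpha>0$, each second-order stationary point satisfies*
$$f(\widehat W)\le(1+\delta)\inf\{f(Z):\operatorname{rank}Z^{(i)}\le s\text{ for all }i\}.$$
*If the graph is connected and Assumption 1 holds with $\varepsilon^{(\mathcal V)}=0$, then every such point is a global minimizer at which all nodes agree.*

For $s=d$, the infimum is the global optimum of GTVMin over all widths. The next result shows that the width in (3) cannot be reduced by more than a constant factor. It adapts the single-node example of [7].

**Proposition 1.** *Let $s\le r\le\kappa^2s/81$ and $d\ge r+s$. On every graph and for every $\alpha>0$, there are identical quadratic losses that satisfy Assumptions 1 and 2 with $\mathcal C=\mathcal V$, $\varepsilon^{(\mathcal V)}=\gamma=0$ and $\beta/\mu\le\kappa$, and for which some second-order stationary point has $f(\widehat W)>0$.*

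*Proof.* See Section VI-A. ∎

Finally, we consider the extreme case of a single data point per node. Let
$$\ell_i(X)=\big(y^{(i)}-\langle S^{(i)},X\rangle\big)^2,\tag{6}$$
where the $d\times d$ matrices $S^{(i)}$ are independent and have independent standard Gaussian entries.

**Theorem 2.** *There are universal constants $K,c>0$ with the following property. Let $\mathcal C$ induce a connected subgraph with edge weights at least one. Suppose that*
$$r\ge Ks,\qquad|\mathcal C|\ge m:=\lceil K(dr+\log|\mathcal C|)\rceil,\qquad\alpha\ge Km^3R^2,$$
*where $R>0$. With probability at least $1-e^{-cm}$, the following holds for all labels and all $\overline W$ that satisfy Assumption 1 and $\|\overline W\|\le R$. Every second-order stationary point obeys (5) with $\delta=1$ and $\mu=1/2$.*

*In particular, let $\mathcal C=\mathcal V$ and $y^{(i)}=\langle S^{(i)},\overline W\,\overline W^T\rangle$. Then every second-order stationary point is constant across the nodes and recovers $\overline W\,\overline W^T$ exactly.*

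*Proof.* See Section VI-B. ∎

With $r$ proportional to $s$, a cluster needs only order $ds$ nodes, the same order as for centralized recovery. The required coupling grows polylogarithmically with the cluster size, even on a path, where $1/\lambda_2(\mathcal C)$ has order $|\mathcal C|^2$. No bound on the norm of the stationary point inside the cluster is assumed.

Our constants are not optimized, and we do not recover the exact thresholds of [7], [9]. The proof uses the rotational symmetry of $WW^T$ and does not extend to general neural networks.

## IV. Proof of Theorem 1

To move from $W$ towards $Z$, we would like to insert a random rotation of $Z$ into unused columns of $W$. In general there are no unused columns, and the least used ones differ from node to node. The following lemma provides a substitute.

**Lemma 1.** *For each $\omega\in(0,1/8]$ there is a constant $K_0$ with the following property. Let $r\ge K_0s$ and $\eta=\sqrt{s/r}$. There is a random map $\Psi(W,Z)\in\mathbb R^{d\times r}$, defined for $W\in\mathbb R^{d\times r}$ and for $Z\in\mathbb R^{d\times q}$ of rank at most $s$, with $\Psi(W,0)=0$. Its columns lie in the span of the columns of $W$ and $Z$. Put*
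$$\Delta=WW^T-ZZ^T,\qquad D=\Psi W^T+W\Psi^T,\qquad E=\mathbb E[\Psi\Psi^T]-ZZ^T,$$
*and let primes denote the same quantities at $(W',Z')$. Then:*

*(a) $\mathbb E\|\Psi-\Psi'\|^2\le\omega\|W-W'\|^2+(1+\omega)\|Z-Z'\|^2$.*

*(b) $\mathbb E\|D\|^2\le K_0\eta\|\Delta\|^2$ and $\|E\|\le K_0\eta\|\Delta\|$.*

*(c) $E\preceq K_0\eta\,(WW^T+ZZ^T)$.*

*(d) If $\|Z\|,\|Z'\|\le R$, then*
$$\mathbb E\|D-D'\|^2+\|E-E'\|^2\le K_0R^2\big(\|W-W'\|^2+\|Z-Z'\|^2\big).$$

We apply the lemma with $\omega=\delta/8$. Constants hidden in $O(\cdot)$ depend only on $\delta$, and we choose $K$ large compared with them.

Use the same random map at all nodes of $\mathcal C$, so that $\Psi^{(i)}=\Psi(\widehat W^{(i)},Z^{(i)})$. This also defines families $D$ and $E$. Write
$$X^{(i)}=\widehat W^{(i)}\widehat W^{(i)T},\quad\overline X^{(i)}=Z^{(i)}Z^{(i)T},\quad\ell(X)=\sum_{i\in\mathcal C}\ell_i(X^{(i)}),\quad G=\nabla\ell(X).$$
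We drop the subscript of $\mathrm{TV}_{\mathcal C}$ and set $\Theta=\mathrm{TV}(\widehat W)+\mathrm{TV}(Z)$. Part (d) gives
$$\mathbb E\,\mathrm{TV}(D)+\mathrm{TV}(E)\le K_0R^2\Theta.\tag{7}$$
Taking $(W',Z')=(W,0)$ in (a) and (d) gives
$$\mathbb E\|\Psi^{(i)}\|^2\le(1+\omega)\|Z^{(i)}\|^2,\qquad\mathbb E\|D^{(i)}\|^2+\|E^{(i)}\|^2\le K_0R^4.\tag{8}$$

### A. The optimality conditions

We perturb only the nodes in $\mathcal C$. Half the first derivative of $f$ in the direction $\widehat W$ satisfies
$$\langle G,X\rangle+\alpha\mathrm{TV}(\widehat W)+\alpha\sum_{\partial\mathcal C}A_{i,i'}\langle\widehat W^{(i)}-\widehat W^{(i')},\widehat W^{(i)}\rangle\le\frac\nu2\sum_{i\in\mathcal C}\|\widehat W^{(i)}\|.$$
Half the second derivative in the direction $\Psi$ satisfies
$$\langle G,\Psi\Psi^T\rangle+\tfrac12\nabla^2\ell(X)[D,D]+\alpha\mathrm{TV}(\Psi)+\alpha\sum_{\partial\mathcal C}A_{i,i'}\|\Psi^{(i)}\|^2\ge-\frac\nu2\|\Psi\|^2,$$
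where products are taken node by node. Define
$$Q=\langle G,\Delta-E\rangle-\tfrac12\mathbb E\,\nabla^2\ell(X)[D,D].$$
Subtract the expectation of the second inequality from the first. Using (a), (8) and $\langle U-V,U\rangle\ge-\|V\|^2/4$, we obtain
$$\begin{aligned}Q+(1-\omega)\alpha\mathrm{TV}(\widehat W)\le{}&(1+\omega)\alpha\Big[\mathrm{TV}(Z)+\sum_{\partial\mathcal C}A_{i,i'}\big(\|Z^{(i)}\|^2+\|\widehat W^{(i')}\|^2\big)\Big]\\&+\frac{(1+\omega)\nu}2\sum_{i\in\mathcal C}\big(\|\widehat W^{(i)}\|+\|Z^{(i)}\|^2\big).\end{aligned}\tag{9}$$

We will show that
$$Q\ge(1-\omega)\ell(X)-(1+\omega)\ell(\overline X)+\frac\mu4\sum_{i\in\mathcal C}\min\{\|\Delta^{(i)}\|,R^2\}^2-O(\kappa\gamma R^2\Theta).\tag{10}$$
By (3), the last error term is at most $\omega\alpha\Theta$. Insert (10) into (9) and divide by $1-2\omega$. This gives (4), because $(1+2\omega)/(1-2\omega)\le1+\delta$ and $(1+\omega)/(2-4\omega)\le1$.

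To prove (10), note that the ranges of $X^{(i)},\overline X^{(i)},D^{(i)},E^{(i)}$ lie in a common subspace of dimension at most $r+s\le2r$. Hence (2) applies to all their node-wise linear combinations. For any such combination $P$, Taylor's formula gives
$$\tfrac\mu2\|P\|^2-\tfrac\gamma2\mathrm{TV}(P)\le\ell(X-P)-\ell(X)+\langle G,P\rangle\le\tfrac\beta2\|P\|^2+\tfrac\gamma2\mathrm{TV}(P).\tag{11}$$

### B. Proof of (10) under condition (i)

Here $\mathrm{TV}(\Delta)=O(R^2\Theta)$. The lower bound in (11), with $P=\Delta$, gives
$$\langle G,\Delta\rangle\ge\ell(X)-\ell(\overline X)+\tfrac\mu2\|\Delta\|^2-O(\gamma R^2\Theta).\tag{12}$$

Let $t=\omega/\kappa$. By (3), we may assume $K_0\eta\le t/2$. Take $P=\Delta/2+E/t$. By (c), the matrices $X-P=(X+\overline X)/2-E/t$ are positive semidefinite, so $\ell(X-P)\ge0$. By (b) and (7), $\|P\|\le\|\Delta\|$ and $\mathrm{TV}(P)=O(R^2\Theta/t^2)$. The upper bound in (11), multiplied by $t$, therefore gives
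$$\langle G,E\rangle\le t\,\ell(X)-\tfrac t2\langle G,\Delta\rangle+\tfrac{\omega\mu}2\|\Delta\|^2+O(\kappa\gamma R^2\Theta).$$
Moreover, (2), (b) and (7) give
$$\tfrac12\mathbb E\,\nabla^2\ell(X)[D,D]\le\tfrac{\omega\mu}4\|\Delta\|^2+O(\gamma R^2\Theta).$$
Combining these bounds with (12),
$$Q\ge\big(1-\tfrac t2\big)\ell(X)-\big(1+\tfrac t2\big)\ell(\overline X)+\big(\tfrac12-\tfrac{3\omega}4\big)\mu\|\Delta\|^2-O(\kappa\gamma R^2\Theta).$$
This implies (10).

### C. Proof of (10) under condition (ii)

Now $\widehat W$ may be large, so we truncate $\Delta$. Let $\rho=K_1\sqrt\kappa R^2$, where $K_1\ge1$ depends only on $\delta$ and is chosen below. Let $\Delta_\rho^{(i)}$ be the projection of $\Delta^{(i)}$ onto the Frobenius ball of radius $\rho$.

This projection has local Lipschitz constant $\min\{1,\rho/\|\Delta\|\}$ at a matrix $\Delta=WW^T-ZZ^T$. Also, $\|W\|_{\rm op}^2\le\|\Delta\|+R^2$ whenever $\|Z\|\le R$. Differentiating along segments shows that $(W,Z)\mapsto\Delta_\rho$ is $O(\sqrt\rho)$-Lipschitz on $\{\|Z\|\le R\}$. Thus $\mathrm{TV}(\Delta_\rho)=O(\rho\Theta)$.

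By convexity, the function
$$u\mapsto\ell_i(X^{(i)}-u\Delta^{(i)})-\ell_i(X^{(i)})+u\langle G^{(i)},\Delta^{(i)}\rangle$$
is non-decreasing for $u\ge0$. Hence (11), with $P=\Delta_\rho$, yields
$$\langle G,\Delta\rangle\ge\ell(X)-\ell(\overline X)+\tfrac\mu2\|\Delta_\rho\|^2-O(\gamma\rho\Theta).\tag{13}$$

Next apply the upper bound in (11) with $P=E/\omega$, using $\ell(X-P)\ge0$. Together with (2), (b), (7) and (8), this gives
$$\langle G,E\rangle+\tfrac12\mathbb E\,\nabla^2\ell(X)[D,D]\le\omega\ell(X)+O(\beta)\sum_{i\in\mathcal C}\min\{\eta\|\Delta^{(i)}\|^2,R^4\}+O(\gamma R^2\Theta).$$
For $K_1$ and $K$ large enough, the middle term on the right is at most $\frac\mu4\|\Delta_\rho\|^2$. Subtracting from (13) proves (10), since $\rho\ge R^2$. ∎

## V. Proof of Lemma 1

### A. Matrix functions

For $W=\sum_ax_au_av_a^T$ in singular value form and $g(0)=0$, write $[g](W)=\sum_ag(x_a)u_av_a^T$. For positive semidefinite $X$, write $g\{X\}=g(X^{1/2})$.

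If $(g_j)_j:\mathbb R\to\ell_2$ is $\Lambda$-Lipschitz and $M,M'$ are symmetric, then
$$\sum_j\|g_j(M)-g_j(M')\|^2\le\Lambda^2\|M-M'\|^2.\tag{14}$$
This standard fact [16] follows by expanding in eigenpairs $(x,u)$ of $M$ and $(x',u')$ of $M'$. The left side is $\sum\sum_j(g_j(x)-g_j(x'))^2\langle u,u'\rangle^2$.

Apply (14) to $\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$. Odd extensions give the same inequality for $[g_j](W)$. Even extensions show that $g\{WW^T\}$ and $g\{W^TW\}$ are $\sqrt2\Lambda$-Lipschitz in $W$.

For a matrix $\Gamma$ with independent standard Gaussian entries, we also use
$$\mathbb E\|U\Gamma V\|^2=\|U\|^2\|V\|^2,\qquad\mathbb E[\Gamma U\Gamma^T]=(\operatorname{tr}U)I,\qquad\mathbb E[\Gamma U\Gamma]=U^T.$$

### B. Construction

Fix $\tau>1$ with $(\pi/(2\ln\tau))^2\le\omega/4$, and let $t_j=\tau^j$ for $j\in\mathbb Z$. In this section, constants in $\lesssim$ and $O(\cdot)$ depend only on $\omega$.

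Define three families of functions on $[0,\infty)$:

- $c_j(x)=\cos\big(\frac\pi2\log_\tau(x/t_j)\big)$ on $[t_{j-1},t_{j+1}]$, and $c_j=0$ elsewhere.
- $b_j(x)=\big(\frac12c_j(x)^2+\sum_{k<j}c_k(x)^2\big)^{1/2}$ for $x>0$, and $b_j(0)=1$.
- $\varphi_j=1$ on $[t_{j-1},t_{j+1}]$, $\varphi_j=0$ outside $[t_{j-2},t_{j+2}]$, and $\varphi_j$ is linear in between.

Then $\sum_jc_j(x)^2=1$ for $x>0$. The function $b_j$ equals one below $t_{j-1}$ and zero above $t_{j+1}$. Each of these functions is $O(t_j^{-1})$-Lipschitz in $x$ and $O(t_j^{-2})$-Lipschitz in $x^2$. The curve $x\mapsto(xc_j(x))_j$ has squared speed $1+(\pi/(2\ln\tau))^2\le1+\omega/4$. Expanding $\sum_{j,k}c_j(x)^2c_k(y)^2=1$ gives
$$\sum_j\big(c_j(x)^2b_j(y)^2+c_j(y)^2b_j(x)^2\big)=1\qquad(x,y>0).\tag{15}$$

Given $W$ and $Z$, write $X=WW^T$, $\overline X=ZZ^T$, and
$$Z_j=[xc_j](Z),\quad B_j=b_j\{W^TW\},\quad N_j=WB_j=[xb_j](W),\quad F_j=[\varphi_j/x](W).$$
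These matrices satisfy
$$\|Z_j\|_{\rm op},\|N_j\|_{\rm op}\lesssim t_j,\qquad\|F_j\|_{\rm op}\lesssim t_j^{-1},\qquad\sum_j\|Z_j\|^2/t_j^2\lesssim s.\tag{16}$$

Let $T$ be the squared distance from $W$ to the matrices of rank at most $s$. It is the sum of all but the $s$ largest eigenvalues of $X$. By the Eckart–Young theorem, the squares of these eigenvalues sum to at most $\|\Delta\|^2$. Therefore
$$T\le\sqrt r\,\|\Delta\|,\qquad\|N_j\|^2\lesssim st_j^2+T.\tag{17}$$

Let $H\ge2$ be a constant to be chosen in the proof of (a), and assume $r\ge H^2s$. Set
$$\theta=\sqrt{HT/r},\qquad\zeta_j=\min\{1,(2-\theta/t_j)_+\},\qquad Y_j=\zeta_jZ_j.$$
With independent standard Gaussian matrices $\Gamma_j\in\mathbb R^{q\times r}$, define
$$\Psi(W,Z)=\frac1{\sqrt{r-1}}\sum_j\big(Y_j\Gamma_jB_j-N_j\Gamma_j^TY_j^TF_j\big).\tag{18}$$
The sum is finite, vanishes for $Z=0$, and has the required column space.

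The first term inserts the part of $Z$ at scale $t_j$ into directions in which $W$ is not much larger. The second term cancels most of the first-order effect on $WW^T$, as in the direction $\Gamma-W\Gamma^TW$ of [9]. The factors $\zeta_j$ remove scales that are too small to matter. Since $F_jW^T=\varphi_j\{X\}$,
$$D=\frac1{\sqrt{r-1}}\sum_j(I-\varphi_j\{X\})Y_j\Gamma_jN_j^T+\text{transpose}.\tag{19}$$

### C. Proof of (a), (c) and (d)

*Part (a).* Until $H$ is fixed, the implicit constants do not depend on it. Let
$$w=\|W-W'\|,\qquad z=\|Z-Z'\|,\qquad y^2=\sum_j\|Y_j-Y_j'\|^2.$$
Since $\sqrt T$ is 1-Lipschitz in $W$, we have $|\zeta_j-\zeta_j'|\le\sqrt{H/r}\,w/t_j$. Using (14), (16) and $Hs/r\le1/H$,
$$y\le\sqrt{1+\omega/4}\,z+O(H^{-1/2})\,w.\tag{20}$$

By symmetry, assume $\theta'\le\theta$. Only indices with $\theta'<2t_j$ contribute to $\Psi$ or $\Psi'$. For these, (17) gives $\|N_j'\|^2\lesssim rt_j^2/H$.

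Up to signs, the difference of the $j$-th summands in (18) splits into the five terms below. We sum each over $j$ and divide by $\sqrt{r-1}$. Independence, (14) and (16) give the following bounds on the mean squares.

| Term | Mean square, at most |
|---|---|
| $(Y_j-Y_j')\Gamma_jB_j'$ | $\frac r{r-1}\,y^2$ |
| $Y_j\Gamma_j(B_j-B_j')$ | $O(s/r)\,w^2$ |
| $(N_j-N_j')\Gamma_j^TY_j^TF_j$ | $O(s/r)\,w^2$ |
| $N_j'\Gamma_j^TY_j^T(F_j-F_j')$ | $O(1/H)\sum_jt_j^4\lVert F_j-F_j'\rVert^2$ |
| $N_j'\Gamma_j^T(Y_j-Y_j')^TF_j'$ | $O(1/H)\,y^2$ |

The functions $t_j^2\varphi_j(x)/x$ are $O(1)$-Lipschitz, and their supports have bounded overlap. Together they form an $O(1)$-Lipschitz curve in $\ell_2$. By (14), the sum in the fourth row is $O(w^2)$.

The triangle inequality and (20) now give
$$\big(\mathbb E\|\Psi-\Psi'\|^2\big)^{1/2}\le\big(\sqrt{1+\omega/4}+O(H^{-1/2})\big)z+O(H^{-1/2})\,w.$$
For $H$ large enough in terms of $\omega$, this implies (a) by Cauchy–Schwarz. We fix such an $H$.

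*Part (c).* Write $\Psi=\Psi_1-\Psi_2$ according to the two terms in (18). Since $\sum_jY_jY_j^T\preceq\overline X$ and $N_jN_j^T\preceq X$, (16) gives
$$\mathbb E[\Psi_1\Psi_1^T]\preceq\frac r{r-1}\overline X,\qquad\mathbb E[\Psi_2\Psi_2^T]=\frac1{r-1}\sum_j\|Y_j^TF_j\|^2N_jN_j^T\preceq O(\eta^2)X.$$
The claim follows from $\Psi\Psi^T\preceq(1+\eta)\Psi_1\Psi_1^T+(1+\eta^{-1})\Psi_2\Psi_2^T$.

*Part (d).* By (a), both $\Psi$ and $\Psi'$ have root mean square $O(R)$. Cauchy–Schwarz and (a) then give $\|E-E'\|\lesssim R(w+z)$.

In (19), only scales $t_j\lesssim R$ occur, and their squares sum to $O(R^2)$. Change $\varphi_j\{X\}$, $Y_j$ and $N_j$ to their primed versions one at a time, and use $\|N_j\|^2\lesssim rt_j^2$. The three mean squares are at most
$$O\Big(\sum_jt_j^2w^2\Big),\qquad O(R^2y^2),\qquad O\Big(\sum_j\|Y_j'\|^2w^2\Big).$$
By (20), each is $O(R^2(w^2+z^2))$.

### D. Proof of (b)

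Let $\sigma_a>0$ be the non-zero singular values of $Z$, with left singular vectors $e_a$. Put
$$\xi_a=\|\Delta e_a\|=\|(X-\sigma_a^2I)e_a\|.$$
Then $\sum_a\xi_a^2\le\|\Delta\|^2$ and $\sum_a\xi_a\le\sqrt s\|\Delta\|$. If $g$ is $\Lambda$-Lipschitz in $x^2$, diagonalizing $X$ gives
$$\|(g\{X\}-g\{\overline X\})e_a\|\le\Lambda\xi_a.\tag{21}$$

*The bound on $D$.* If $c_j(\sigma_a)\ne0$, then $\sigma_a$ is comparable to $t_j$ and $\varphi_j(\sigma_a)=1$. By (21),
$$\|(I-\varphi_j\{X\})e_a\|\lesssim\min\{1,\xi_a/\sigma_a^2\}.$$
Hence (17) and (19) give
$$\mathbb E\|D\|^2\lesssim\frac1r\sum_a\sigma_a^2\min\{1,\xi_a/\sigma_a^2\}^2(s\sigma_a^2+T)\le\frac1r\sum_a(s\xi_a^2+T\xi_a)\lesssim\eta\|\Delta\|^2.$$

*The bound on $E$.* Put
$$P_j=Z_jZ_j^T=\sum_a\sigma_a^2c_j(\sigma_a)^2e_ae_a^T,$$
and define
$$k_j=1-b_j^2,\qquad g_j=\varphi_jb_j^2,\qquad h_j=\varphi_j^2/x^2,\qquad n_j=x^2b_j^2.$$
Their Lipschitz constants in $x^2$ are $O(t_j^{-2})$, $O(t_j^{-2})$, $O(t_j^{-4})$ and $O(1)$, respectively. The Gaussian identities give
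$$(r-1)\,\mathbb E[\Psi\Psi^T]=\sum_j\zeta_j^2M_j(X),$$
where
$$M_j(X)=(r-\operatorname{tr}k_j\{X\})P_j-P_jg_j\{X\}-g_j\{X\}P_j+\operatorname{tr}(P_jh_j\{X\})\,n_j\{X\}.$$

The matrix $\sum_jM_j(\overline X)$ vanishes on the orthogonal complement of the $e_a$. Each $e_a$ is an eigenvector, with eigenvalue $\sigma_a^2$ times
$$r-2\sum_jc_j(\sigma_a)^2b_j(\sigma_a)^2+\sum_{a'}\Big[\sum_j\big(c_j(\sigma_a)^2b_j(\sigma_{a'})^2+c_j(\sigma_{a'})^2b_j(\sigma_a)^2\big)-1\Big].$$
By (15), this expression equals $r-1$. Thus $\sum_jM_j(\overline X)=(r-1)\overline X$, and
$$(r-1)E=\sum_j\zeta_j^2\big(M_j(X)-M_j(\overline X)\big)-\sum_j(1-\zeta_j^2)M_j(\overline X).\tag{22}$$

The last sum involves only scales $t_j<\theta$. Each $M_j(\overline X)$ has rank at most $s$ and spectral norm $O(rt_j^2)$. By (17), the norm of this sum is therefore $O(\sqrt s\,r\theta^2)=O(\sqrt{rs}\|\Delta\|)$.

The first sum in (22) has four contributions.

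1. The matrix $k_j\{X\}-k_j\{\overline X\}$ has rank at most $2r$. By (14), its trace is $O(\sqrt r\|\Delta\|/t_j^2)$. The $P_j$ are simultaneously diagonal and positive semidefinite, and $\|\sum_jP_j/t_j^2\|\lesssim\sqrt s$. The contribution is $O(\sqrt{rs}\|\Delta\|)$.

2. By (21), changing $g_j\{X\}$ to $g_j\{\overline X\}$ contributes $O(\sum_a\xi_a)=O(\sqrt s\|\Delta\|)$.

3. By (21), the difference of $\operatorname{tr}(P_jh_j\{X\})$ and $\operatorname{tr}(P_jh_j\{\overline X\})$ is $O(t_j^{-2}\sum_ac_j(\sigma_a)^2\xi_a)$. Also $\|n_j\{X\}\|\lesssim\sqrt r\,t_j^2$. The contribution is $O(\sqrt r\sum_a\xi_a)=O(\sqrt{rs}\|\Delta\|)$.

4. By (14), $\|n_j\{X\}-n_j\{\overline X\}\|\lesssim\|\Delta\|$. The weights $\operatorname{tr}(P_jh_j\{\overline X\})=\sum_ac_j(\sigma_a)^2$ sum to at most $s$. The contribution is $O(s\|\Delta\|)$.

Dividing (22) by $r-1$ gives $\|E\|\lesssim\eta\|\Delta\|$. ∎

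## VI. Proofs of Proposition 1 and Theorem 2

### A. Proof of Proposition 1

Let $\eta=\sqrt{s/r}$. Let $W$ have $\sqrt\eta\,I_r$ as its first $r$ rows and zeros elsewhere, and put $X=WW^T$. Let $\overline X$ be the projector onto the next $s$ coordinates. The matrices $X/\sqrt s$ and $\overline X/\sqrt s$ are orthonormal.

Write a symmetric matrix as $D=aX/\sqrt s+b\overline X/\sqrt s+D^\perp$, with $D^\perp$ orthogonal to both. Define
$$J(D)=a^2+2ab+2b^2+\eta^{-1}\|D^\perp\|^2,\qquad\ell_i(Y)=\tfrac12J(Y-\overline X).$$
The Hessian has eigenvalues $(3\pm\sqrt5)/2$ and $1/\eta$. Its condition number is thus at most $9/\eta\le\kappa$. Also $\ell_i(\overline X)=0$ and $\ell_i(X)=s/2$.

We have $\nabla\ell_i(X)=-\overline X$, so $\nabla L_i(W)=-2\overline XW=0$. For a direction $V$, let $V_2$ consist of its rows $r+1,\dots,r+s$. The matrix $VW^T+WV^T$ has off-diagonal blocks $\sqrt\eta\,V_2$ and $\sqrt\eta\,V_2^T$, which belong to its component $D^\perp$. Hence
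$$\nabla^2L_i(W)[V,V]=-2\|V_2\|^2+J(VW^T+WV^T)\ge0.$$
At the constant family $\widehat W^{(i)}=W$, the penalty has zero gradient and a positive semidefinite Hessian. This family is therefore second-order stationary, and $f(\widehat W)=ns/2$. ∎

### B. Proof of Theorem 2

The losses (6) satisfy condition (ii) of Theorem 1. It suffices to verify Assumption 2 with $\mu=1/2$, $\beta=8$ and $\gamma=384m^3$.

Traverse a spanning tree of $\mathcal C$ depth first. List each node of even depth at its first visit and each node of odd depth at its last visit. In this *prepostorder* $i_1,i_2,\dots$, consecutive nodes are at most three steps apart along the traversal [17, Sec. 7.2.1.6]. The traversal uses each tree edge twice, so
$$\sum_k\|D^{(i_{k+1})}-D^{(i_k)}\|^2\le6\,\mathrm{TV}_{\mathcal C}(D).\tag{23}$$

Cut the list into consecutive blocks $\mathcal P$ with $m\le|\mathcal P|<2m$. We use the restricted isometry theorem for Gaussian measurements [18, Thm. 2.3]. If $|\mathcal P|$ exceeds a sufficiently large multiple of $dr$, then with probability $1-O(e^{-c'|\mathcal P|})$, for a universal $c'>0$, every matrix $M$ of rank at most $4r$ satisfies
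$$\tfrac12|\mathcal P|\,\|M\|^2\le\sum_{i\in\mathcal P}\langle S^{(i)},M\rangle^2\le2|\mathcal P|\,\|M\|^2.\tag{24}$$
By a union bound and the choice of $m$, (24) holds on all blocks with probability at least $1-e^{-cm}$. It implies $\langle S^{(i)},M\rangle^2\le4m\|M\|^2$ for each node.

Let the matrices $D^{(i)}$ have rank at most $2r$, and let $T_{\mathcal P}$ be the part of the sum in (23) that lies within $\mathcal P$. For $i,i'\in\mathcal P$ we have $\|D^{(i)}-D^{(i')}\|^2\le2mT_{\mathcal P}$. Thus, for each $i'\in\mathcal P$,
$$\sum_{i\in\mathcal P}\langle S^{(i)},D^{(i)}-D^{(i')}\rangle^2\le16m^3T_{\mathcal P}.$$
Apply (24) to $D^{(i')}$, use $u^2/2-v^2\le(u+v)^2\le2u^2+2v^2$, and average over $i'\in\mathcal P$. This gives
$$\frac14\sum_{i\in\mathcal P}\|D^{(i)}\|^2-16m^3T_{\mathcal P}\le\sum_{i\in\mathcal P}\langle S^{(i)},D^{(i)}\rangle^2\le4\sum_{i\in\mathcal P}\|D^{(i)}\|^2+32m^3T_{\mathcal P}.$$

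The Hessian of (6) in the direction $D^{(i)}$ is $2\langle S^{(i)},D^{(i)}\rangle^2$. Summing over the blocks and using (23) proves (2) with the stated constants. Corollary 1 then gives (5). In the noiseless case with $\mathcal C=\mathcal V$, the right side of (5) is zero, which forces consensus and exact recovery. ∎
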